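\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\title{A Lee--Yang Theorem for Markov Random Fields\\ with Interactions of Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how far from zero field a phase transition can appear when the interaction of a ferromagnetic Markov random field is misspecified. Consider an Ising model with arbitrary real couplings on any finite graph, and let $\varepsilon$ be the largest total antiferromagnetic coupling at a node. We prove that every zero $h$ of its partition function satisfies $(\Re h)^2\le48\,\varepsilon|h|$. For $\varepsilon=0$ this is the Lee--Yang circle theorem, and for $\varepsilon>0$ the region is optimal up to the constant. On $\Z^d$, every translation-invariant summable pair interaction has a unique Gibbs measure and an analytic pressure when $|h|>36\,\varepsilon$. This holds at all temperatures, however strong the ferromagnetic couplings are. The results extend to many-body perturbations, and they give uncertainty quantification bounds to all orders that do not depend on the graph or the temperature. The proof is a maximum principle that trades a change of the interaction for a change of a complex external field.
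\end{abstract}

\noindent\textbf{Key words.} Markov random fields, uncertainty quantification, Lee--Yang zeros, Ising model, competing interactions, phase diagrams

\smallskip
\noindent\textbf{AMS subject classifications.} 82B20, 82B26, 62H22, 30C15

\section{Introduction}
A Markov random field (MRF) describes many dependent random variables through interactions on an undirected graph. These interactions come from physical modeling or from data, and they are never known exactly. Predictions are therefore made with a baseline model. Ferromagnets are a natural choice, since they are among the few strongly dependent MRFs that are understood at every temperature. By the theorem of Lee and Yang \cite{LY}, all their phase transitions occur at zero external field. But ferromagnetism is a sign condition, and an arbitrarily small modeling error can violate it. We ask how much of the conclusion survives.

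\medskip
\noindent\textbf{Model uncertainty in phase diagrams:}
Birmpa and Katsoulakis \cite{BK}, building on \cite{KRW}, asked how the phase diagram of a perturbed MRF can be recovered from that of the baseline. Using the Kullback--Leibler divergence, they enclosed the perturbed magnetization in a band determined by the baseline pressure and the $\ell^1$ size of the perturbation. Such an uncertainty quantification (UQ) bound controls the value of the magnetization but not its regularity. The true curve may jump inside the band, or the system may enter a new ordered phase there. To recover a phase diagram one must also locate its singularities.

\medskip
\noindent\textbf{Main results:}
Let $K$ be any real symmetric matrix indexed by a finite set $V$. With the inverse temperature absorbed into the parameters, put
\begin{equation}\label{eq:pair}
Z(h)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{\{x,y\}}K_{xy}\sigma_x\sigma_y+h\sum_x\sigma_x\Big),
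\qquad \varepsilon=\max_x\sum_{y\ne x}K^-_{xy},
\end{equation}
where $K^\pm=\max(\pm K,0)$. We prove in Theorem~\ref{thm:zeros} that
\begin{equation}\label{eq:main}
Z(h)=0\quad\Longrightarrow\quad(\Re h)^2\le48\,\varepsilon\,|h|.
\end{equation}
The graph and the ferromagnetic couplings do not enter. The zeros are $i\pi$-periodic, so we may take $|\Im h|\le\pi/2$. For small $\varepsilon$, the Lee--Yang circle $|e^{-2h}|=1$ thus thickens into a ring of width $O(\sqrt\varepsilon)$, which narrows to width $O(\varepsilon)$ where it meets the physical axis. Both widths, and the profile between them, are attained (Proposition~\ref{prop:tight}).

We derive \eqref{eq:main} from a comparison principle (Theorem~\ref{thm:compare}), which also allows complex and many-body perturbations. Let the external fields range over a wide sector of the complex plane, and consider the worst-case expectation of a quantity of interest (QoI). Switch on the perturbation while moving the apex of the sector at a speed proportional to the size of the perturbation. Then the worst case cannot increase. The key step is a covariance inequality that holds at worst-case fields and needs no positivity (Lemma~\ref{lem:key}).

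\medskip
\noindent\textbf{Demonstration for phase diagrams:}
On $\Z^d$ we obtain uniqueness of the Gibbs measure and analyticity outside a strip around $h=0$. The width of the strip is proportional to the perturbation and independent of the temperature (Theorem~\ref{thm:infinite}). Outside it, the perturbed magnetization is the sum of a geometrically convergent series of baseline cumulants. We apply this to the perturbed Kac models of \cite{BK} and to ferromagnets with a long-range antiferromagnetic tail.

\medskip
\noindent\textbf{Related methods:}
The closest earlier result is Ruelle's extension of the circle theorem \cite{R71}, which uses Asano contractions \cite{As} and treats each bond separately. With discs centered at the origin it confines the zeros of \eqref{eq:pair} to
\begin{equation}\label{eq:ruelle}
|\Re h|\le\tfrac12\max_x\sum_{y}\operatorname{arccosh}e^{2K^-_{xy}} .
\end{equation}
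Stability at a fixed $h\ne0$ under sufficiently small finite-range perturbations is therefore classical; see also \cite{R72}. For weak bonds, however, \eqref{eq:ruelle} is of order $\sum_y(K^-_{xy})^{1/2}$, which can diverge for a summable interaction. Moreover, two spins already have a zero with real part of order $\sqrt\varepsilon$. No argument that produces a zero-free half-plane can therefore give the threshold $O(\varepsilon)$ on the real axis.

Lebowitz, Ruelle and Speer \cite{LRS} applied contractions with other regions to particular antiferromagnetic systems. Biskup, Borgs, Chayes and Koteck\'y \cite{BBCK} located the zeros of perturbed Ising models precisely, but only at low temperature. Dobrushin's criterion \cite{Ge} allows any signs, but at low temperature it needs a field comparable to the whole interaction, including the ferromagnetic part. We know of no earlier threshold that is linear in $\varepsilon$ and uniform in that part.

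Estimating derivatives at a boundary maximum is an old idea, found in the lemmas of Hopf and Jack \cite{Ja}. Our passage from zeros to infinite-volume limits and to decay of correlations follows Lebowitz and Penrose \cite{LP,PL}; see also \cite{FR}.

\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:form} introduces the alternative models and two lemmas. Section~\ref{sec:main} contains the main results and their tightness, and Section~\ref{sec:stat} treats phase diagrams on $\Z^d$. The longer proofs are in Appendices~\ref{app:main} and~\ref{app:stat}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Weights and partition functions}
Let $V$ be finite and write $\sigma_X=\prod_{x\in X}\sigma_x$. A \textbf{weight} is a function $W:\{\pm1\}^V\to\C$. For $z\in\C^V$ and a QoI $f:\{\pm1\}^V\to\C$, set
\[
P_W(z)=\sum_\sigma W(\sigma)\prod_{x:\,\sigma_x=-1}z_x,\qquad
\langle f\rangle_{W,z}=\frac{P_{fW}(z)}{P_W(z)}\quad\text{if }P_W(z)\ne0 .
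\]
The choice $z_x=e^{-2h_x}$ applies the external field $h_x$ at $x$. The choice $z_x=0$ conditions on $\sigma_x=+1$.

\subsection{Lee--Yang baselines}
\begin{definition}
A nonnegative weight $q$ is a \textbf{Lee--Yang baseline} if $P_q(z)\neq0$ whenever $|z_x|<1$ for all $x$.
\end{definition}

\noindent\textbf{Lee--Yang Theorem} \cite{LY}. \emph{If $J_{xy}\ge0$ and $g_x\ge0$, then the weight
$q(\sigma)=\exp(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+\sum_xg_x\sigma_x)$
is a Lee--Yang baseline.}

\begin{remark}
We do not require $q>0$, so infinite couplings are allowed. By Hurwitz's theorem, a marginal of a Lee--Yang baseline is again one. Hence the baseline may also have hidden nodes.
\end{remark}

\subsection{Two facts from analysis}
\emph{Carath\'eodory's inequality:} if $\phi(t)=\sum\phi_nt^n$ is holomorphic with $\Re\phi\ge0$ on $|t|<r$, then $|\phi_n|\le2r^{-n}\Re\phi_0$ for $n\ge1$.

\emph{Danskin's rule:} let $\psi(t,z)$ and $\partial_t\psi(t,z)$ be real and jointly continuous, with $z$ in a compact set. Then $t\mapsto\max_z\psi(t,z)$ is continuous, and its right derivative is the maximum of $\partial_t\psi(t,z)$ over the maximizers $z$.

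\section{Mathematical Formulation}\label{sec:form}
\subsection{Alternative models}
A \textbf{perturbation} is a function $F(\sigma)=\sum_{\emptyset\ne X\subset V}F_X\sigma_X$ with $F_X\in\C$. Given a baseline $q$ and fields $\bh=(h_x)\in\C^V$, the alternative model is defined by
\[
Z_F(\bh)=\sum_\sigma q(\sigma)e^{F(\sigma)+\sum_xh_x\sigma_x},\qquad
E_{F,\bh}[f]=\langle f\rangle_{qe^F,z},\quad z_x=e^{-2h_x}.
\]
Thus $Z_F(\bh)=e^{\sum h_x}P_{qe^F}(z)$. We write $h$ for $\bh$ when all fields are equal. In the terminology of \cite{BK}, $e^F$ is the total excess factor. It may change the parameters of the baseline (Type~I) or add edges to its graph (Type~II).

For $B\ge4$ we measure the perturbation at a node $x$ by
\begin{equation}\label{eq:size}
a_x(B)=\sum_{X\ni x}\kappa_{|X|}B^{|X|-1}|F_X|,\qquad
\kappa_1=2,\quad\kappa_2=9,\quad\kappa_k=180^{k-1}\ \ (k\ge3).
\end{equation}
We put $\|F\|=\sup_xa_x(4)$. For a pair perturbation, $\|F\|=36\sup_x\sum_y|F_{\{x,y\}}|$.

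\subsection{Sectors of complex fields}
Define
\[
S_B=\{h\in\C:\ |h|<B\Re h\},\qquad
\Sigma_B=\{e^{-2h}:\ h\in\overline{S_B}\}\cup\{0\}.
\]
The set $S_B$ is the open sector of half-angle $\arccos(1/B)$. Since it is a convex cone, the compact set $\Sigma_B$ is closed under multiplication.

\begin{definition}
A weight $W$ is \textbf{$B$-regular} if $P_W(z)\ne0$ and $|\langle\sigma_x\rangle_{W,z}|\le B$ for all $z\in\Sigma_B^V$ and $x\in V$.
\end{definition}

The next lemma is the only place where the proof of Theorem~\ref{thm:compare} uses the Lee--Yang property or the positivity of $q$.

\begin{lemma}\label{lem:base}
Let $q$ be a Lee--Yang baseline and $\bh\in S_B^V$. Then $\Re E_{0,\bh}[\sigma_x]>0$ and $|E_{0,\bh}[\sigma_x]|\le B$. For every $\delta>0$, the weight $qe^{\delta\sum_x\sigma_x}$ is $B$-regular.
\end{lemma}
\begin{proof}See Appendix~\ref{app:base}.\end{proof}

\subsection{Covariances at a worst-case field}
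In a ferromagnet with nonnegative fields, the GHS inequality \cite{GHS} bounds the response of a spin to a bond by its responses to the fields at the two endpoints. The following lemma plays this role for complex weights.

\begin{lemma}\label{lem:key}
Let $W$ be $B$-regular with $B\ge4$, and let $z^*$ maximize $\Re\langle f\rangle_{W,z}$ over $\Sigma_B^V$. Put
\[
c_X=\langle f\sigma_X\rangle_{W,z^*}-\langle f\rangle_{W,z^*}\langle\sigma_X\rangle_{W,z^*},\qquad c_x=c_{\{x\}} .
\]
Then for every nonempty $X\subset V$,
\begin{equation}\label{eq:key}
|c_X|\le\kappa_{|X|}B^{|X|-1}\sum_{x\in X}(-\Re c_x).
\end{equation}
In particular $\Re c_x\le0$, with equality only if $c_x=0$.
\end{lemma}

The proof is in Appendix~\ref{app:key}. For $|X|=2$ the idea is as follows. A small additional field $w$ on $X$ changes $\langle f\rangle$ by about $w\sum_{x\in X}c_x+w^2c_X$, and this change must lie in the left half-plane. When $w$ ranges over a sector wider than a right angle, $w^2$ does not stay in any half-plane. So the quadratic term cannot dominate the linear one. The sector must also be narrower than a half-plane, or the magnetization would be unbounded.

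\section{Main Results}\label{sec:main}
\subsection{The comparison principle}
\begin{theorem}\label{thm:compare}
Let $q$ be a Lee--Yang baseline, $F$ a perturbation and $B\ge4$. Suppose that $h_x-a_x(B)\in S_B$ for all $x$. Then $Z_F(\bh)\ne0$, and every QoI $f$ satisfies
\begin{equation}\label{eq:compare}
\Re E_{F,\bh}[f]\le\sup_{\bh'\in S_B^V}\Re E_{0,\bh'}[f].
\end{equation}
Moreover $\Re E_{F,\bh}[\sigma_x]\ge0$ and $|E_{F,\bh}[\sigma_x]|\le B$. If $f$ depends only on the spins in $A$, then
\begin{equation}\label{eq:local}
|E_{F,\bh}[f]|\le(B+2)^{|A|}\|f\|_\infty .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

Applied to the functions $e^{i\theta}f$, \eqref{eq:compare} places each prediction of the alternative model in the closed convex hull of baseline predictions. Only the external field varies in these predictions. The graph and the couplings are those of the baseline.

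\subsection{Zeros of the partition function}
\begin{theorem}\label{thm:zeros}
\textup{(a)} For every real symmetric $K$, each zero of the partition function \eqref{eq:pair} satisfies $(\Re h)^2\le48\,\varepsilon|h|$.

\textup{(b)} Let $q$ be a Lee--Yang baseline with $q(-\sigma)=q(\sigma)$, and let $F_X=0$ for $|X|>k$. Then each zero of $h\mapsto Z_F(h)$ satisfies
$|\Re h|^k\le\frac43\|F\|\,|h|^{k-1}$.
\end{theorem}
\begin{proof}
For (b), suppose that $h$ violates the inequality. Flipping all spins changes the sign of $h$ and preserves $\|F\|$, so we may assume $u=\Re h>0$. Take $B=4|h|/u\ge4$. Then
\[
a_x(B)\le(B/4)^{k-1}\|F\|<\tfrac34u .
\]
Hence $B\Re(h-a_x(B))>Bu/4=|h|\ge|h-a_x(B)|$, and Theorem~\ref{thm:compare} gives $Z_F(h)\ne0$.

For (a), take the ferromagnet with couplings $K^+$ as baseline and put $F_{\{x,y\}}=-K^-_{xy}$. Then $k=2$ and $\|F\|=36\,\varepsilon$.
\end{proof}

\begin{remark}
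The inequality in (a) is unchanged when $\varepsilon$ and $h$ are multiplied by the same positive number. It therefore holds in the same form at every temperature. For the same reason it holds for the quantum Ising model with couplings $K$ and positive transverse fields. Indeed, the $n$th Trotter approximation is a model \eqref{eq:pair} with parameters $\varepsilon/n$ and $h/n$, because its bonds in the time direction are ferromagnetic. Hurwitz's theorem passes the bound to the limit.
\end{remark}

\subsection{UQ bounds}
Let $R_n(f)$ be the $n$th Taylor coefficient of $t\mapsto E_{tF,h}[f]$ at $t=0$. Thus $R_0(f)$ is the baseline prediction, and $n!\,R_n(f)$ is the joint cumulant of $f$ and $n$ copies of $F$ under the baseline at field $h$.

\begin{theorem}\label{thm:uq}
Let $q$ be a Lee--Yang baseline, let $F$ be real, and let $h>\|F\|$. Put $\rho=\|F\|/h$.

\textup{(a)} For every $N\ge0$,
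\[
\Big|E_{F,h}[\sigma_x]-\sum_{n=0}^NR_n(\sigma_x)\Big|\le\frac{2\rho^{N+1}}{1-\rho}\,E_{0,h}[\sigma_x].
\]
For a QoI $f$ that depends only on the spins in $A$, the corresponding error is at most $6^{|A|}\|f\|_\infty\,\rho^{N+1}/(1-\rho)$.

\textup{(b)} The covariances of the alternative model satisfy
\[
\sum_y|\Cov_{F,h}(\sigma_x,\sigma_y)|\le\frac{3\,E_{F,h}[\sigma_x]}{h-\|F\|}.
\]

\textup{(c)} Suppose that $qe^F$ is a product of positive clique potentials on a graph with distance $\operatorname{dist}$. Then $|\Cov_{F,h}(\sigma_x,\sigma_y)|\le52\,\vartheta^{\operatorname{dist}(x,y)}$, where $\vartheta<1$ depends only on $h-\|F\|$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:uq}.\end{proof}

For ferromagnetic pair baselines and $N=0$, an error of order $\rho$ also follows from the inequalities of Holley \cite{Ho} and GHS \cite{GHS}. That argument encloses the magnetization in a band and gives no regularity.

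\subsection{Tightness}
\begin{proposition}\label{prop:tight}
Let $\varepsilon>0$ and $N\ge1$, and put
\[
h_N=\frac{\operatorname{arccosh}(e^{2N\varepsilon})+i\pi}{2N}.
\]
Then $h_N$ is a limit of zeros of models \eqref{eq:pair} with this value of $\varepsilon$. It satisfies $(\Re h_N)^2>\frac12\varepsilon|h_N|$, and $h_N\to\varepsilon$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Take a ladder with $N$ rungs. Put the coupling $-\varepsilon$ on each rung and the coupling $L>0$ on each edge of the two sides. As $L\to\infty$, locally uniformly in $h$,
\[
e^{-2(N-1)L}Z(h)\longrightarrow2e^{-N\varepsilon}\cosh(2Nh)+2e^{N\varepsilon}.
\]
The limit vanishes at $h_N$, so Hurwitz's theorem gives the first claim. Let $s=2N\Re h_N$. Then $2N\varepsilon=\log\cosh s\le\min(s,s^2/2)$, and
\[
4N^2\varepsilon|h_N|=\sqrt{s^2+\pi^2}\,\log\cosh s\le s^2\sqrt{1+\pi^2/4}<2s^2=8N^2(\Re h_N)^2.
\]
Finally $0\le s-2N\varepsilon\le\log2$, so $h_N\to\varepsilon$.
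\end{proof}

Thus \eqref{eq:main} has the correct order at every height $\Im h=\pi/(2N)$. On the real axis the constant cannot be taken smaller than $1$.

\section{UQ for Statistical Mechanics}\label{sec:stat}
\subsection{Perturbed Ising models}
Let $d\ge1$, and let $J:\Z^d\to[0,\infty)$ be even and summable, with $J(0)=0$. Let $F=(F_X)$ be real coefficients indexed by the finite nonempty subsets of $\Z^d$, with $\|F\|<\infty$. We do not assume that $F$ is translation invariant, symmetric under spin flip, or of finite range. Consider the Gibbs measures at inverse temperature $\beta$ of the formal Hamiltonian
\begin{equation}\label{eq:ham}
H(\sigma)=-\sum_{\{x,y\}}J(x-y)\sigma_x\sigma_y-\sum_XF_X\sigma_X-h\sum_x\sigma_x .
\end{equation}

\subsection{UQ for phase diagrams}
\begin{theorem}\label{thm:infinite}
Let $\beta>0$ and $|h|>\|F\|$.

\textup{(a)} The Hamiltonian \eqref{eq:ham} has exactly one Gibbs measure.

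\textup{(b)} Let $F'$ be real with $\|F'\|<\infty$, and replace $F$ by $F+tF'$. The expectation of each local QoI is jointly real analytic in $(\beta,h,t)$ near $t=0$. So is the pressure, if $F$ and $F'$ are translation invariant.

\textup{(c)} For $h>0$, the bounds of Theorem~\ref{thm:uq} hold in infinite volume, with $\beta F$ and $\beta h$ in place of $F$ and $h$. In particular $\rho$ does not depend on $\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}. Part (a) needs an argument beyond Theorem~\ref{thm:compare}, because minus boundary spins destroy the Lee--Yang property. Taking $J=K^+$ and $F=-K^-$ gives a statement about all pair interactions.

\begin{corollary}\label{cor:pair}
Let $K:\Z^d\setminus\{0\}\to\mathbb R$ be even and absolutely summable. If
\[
|h|>36\sum_{x\ne0}K^-(x),
\]
then at every temperature the Ising model with couplings $K(x-y)$ has a unique Gibbs measure. Its pressure and local expectations are analytic in $(\beta,h)$.
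\end{corollary}

Here too the constant cannot be taken smaller than $1$. The nearest-neighbor antiferromagnet in $d\ge2$ has several Gibbs measures at low temperature whenever $|h|<\sum_xK^-(x)$ \cite{Do}.

\subsection{Kac and long-range perturbations}
For the perturbed Kac interaction $K(x)=\gamma^d(J+F)(\gamma x)$ considered in \cite{BK}, with $J\ge0$, Corollary~\ref{cor:pair} confines all phase transitions to $|h|\le36\,\gamma^d\sum_xF^-(\gamma x)$. This holds at each $\gamma>0$. For continuous, compactly supported $F$ the bound tends to $36\int F^-$ as $\gamma\to0$. By contrast, \eqref{eq:ruelle} grows like $\gamma^{-d/2}$ if $J+F$ is negative on an open set.

Next let $K(x)=J(x)-A|x|^{-s}$, with $J\ge0$ of finite range, $A>0$ and $s>d$. For $s\le d+1$, any $A>0$ destroys the spontaneous magnetization \cite{BCK}, so the phase diagram near $h=0$ is unstable. Corollary~\ref{cor:pair} shows that all phase transitions, including any to striped or bubble phases, lie in $|h|\le36A\sum_{x\ne0}|x|^{-s}$, whatever $J$ and $\beta$ are. The bound \eqref{eq:ruelle} is infinite for $s\le2d$, which includes the dipolar case $d=2$, $s=3$.

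\medskip
\noindent\textbf{Conclusion and future work.}
An error of size $\varepsilon$ in the interaction of a ferromagnet can create phase transitions only at fields of size $O(\varepsilon)$, and this order is attained. We have not determined the best constant in Corollary~\ref{cor:pair}, which lies between $1$ and $36$ for $d\ge2$. Our results also say nothing inside the strip. It would be interesting to show that the strip narrows near the critical point, where the baseline magnetization is small.

\appendix
\section{Proofs of the main results}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}
Write $P_q=P_++z_xP_-$, where $P_\pm$ do not depend on $z_x$. Fix the other variables in the open unit disc. Since $P_q\ne0$ for $|z_x|<1$, we have $P_+\ne0$ and $|P_-|\le|P_+|$. Therefore
\[
M(\bh):=E_{0,\bh}[\sigma_x]=\frac{1-z_xP_-/P_+}{1+z_xP_-/P_+}
\]
has positive real part whenever all $\Re h_y>0$. For positive real fields, $M\in(0,1]$ because $q\ge0$.

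Let $\alpha=\arccos(1/B)$, and write $h_y=r_ye^{i\theta_y}$ with $|\theta_y|<\alpha$. The function
\[
\phi(\zeta)=M\big((r_y\zeta^{\theta_y/\alpha})_{y\in V}\big)
\]
maps the right half-plane holomorphically into itself and is real on $(0,\infty)$. Also $\phi(1)\le1$ and $\phi(e^{i\alpha})=M(\bh)$. In the variable $\xi=(\zeta-1)/(\zeta+1)$, the Herglotz measure $\varrho$ of $\phi$ is symmetric and has mass $\phi(1)$. Hence
\[
\phi(\zeta)=\int_{-\pi}^{\pi}\frac{1-\xi^2}{1-2\xi\cos s+\xi^2}\,\varrho(ds).
\]
At $\zeta=e^{i\alpha}$ we have $\xi=i\tau$ with $\tau=\tan(\alpha/2)$. The integrand then has modulus at most $(1+\tau^2)/(1-\tau^2)=B$. Thus $|M(\bh)|\le B$.

For the last claim, note that $e^{-2\delta}\Sigma_B$ lies in the open unit disc and that $\delta+\overline{S_B}\subset S_B$. The bound on $M$ extends by continuity to points with some $z_y=0$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
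Let $X=\{x_1,\dots,x_k\}$ and $c=\sum_{x\in X}c_x$. Put $r_0=1/(4B)$ and
\[
T=\{re^{i\theta}:\ 0<r\le r_0,\ |\theta|\le5\pi/12\}.
\]

\emph{Step 1: admissible variations.}
For $w\in T$ we have $|w|\le1/16$, so $\operatorname{artanh}w=w(1+\eta)$ with $|\eta|<1/700$. The cosine of the argument of $\operatorname{artanh}w$ is therefore at least $\cos(5\pi/12)-1/600>1/4$. Thus $\operatorname{artanh}w\in S_B$ and
\[
\frac{1-w}{1+w}=e^{-2\operatorname{artanh}w}\in\Sigma_B .
\]
Let $z^{(j)}$ be obtained from $z^*$ by multiplying the coordinates $x_1,\dots,x_j$ by this number. Then $z^{(j)}\in\Sigma_B^V$. Changing the coordinate $x$ in this way multiplies the term of $\sigma$ in $P_W$ by $(1+w\sigma_x)/(1+w)$. Hence
\[
\langle f\rangle_{W,z^{(k)}}-\langle f\rangle_{W,z^*}=\frac{N(w)}{D(w)},
\]
where
\begin{align*}
N(w)&=\sum_{\emptyset\ne Y\subset X}c_Yw^{|Y|},\\
D(w)&=\Big\langle\prod_{x\in X}(1+w\sigma_x)\Big\rangle_{W,z^*}
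=\prod_{j=1}^k\big(1+w\langle\sigma_{x_j}\rangle_{W,z^{(j-1)}}\big).
\end{align*}
The coefficients of $w$ and $w^k$ in $N$ are $c$ and $c_X$. By regularity, each factor of $D$ is continuous on $T$ and lies within $B|w|\le1/4$ of $1$. By maximality of $z^*$,
\begin{equation}\label{eq:left}
\Re\frac{N(w)}{D(w)}\le0\qquad(w\in T).
\end{equation}
Letting $w\to0$ along rays gives $\Re(ce^{i\theta})\le0$ for $|\theta|\le5\pi/12$. So $c=0$ or $|\arg(-c)|\le\pi/12$. In both cases
\begin{equation}\label{eq:first}
|c|\le1.04\,(-\Re c).
\end{equation}
This proves \eqref{eq:key} for $k=1$. From now on let $k\ge2$. We may assume $c_X\ne0$.

\emph{Step 2: the increment of the argument.}
For $0<r\le r_0$, traverse the arc $T\cap\{|w|=r\}$ counterclockwise. If $N$ has no zero on it, then by \eqref{eq:left} the argument of $N/D$ increases by at most $\pi$.

If $c=0$, then $N$ vanishes at $0$ to some order $j\ge2$. The increment then tends to $5\pi j/6>\pi$ as $r\to0$, which is impossible. So $c\ne0$, and we can write
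\[
N(w)=cw\prod_{j=1}^{k-1}(1+\lambda_jw),\qquad c_X=c\prod_{j=1}^{k-1}\lambda_j .
\]
Fix $r$ with $r|\lambda_j|\ne1$ for all $j$. Put
\[
s_j(r)=\min\big(r|\lambda_j|,\,1/(r|\lambda_j|)\big),\qquad n(r)=\#\{j:\ r|\lambda_j|>1\}.
\]
The factors of $N/D$ contribute to the increment as follows.
\begin{itemize}
\item The factor $w$ contributes $5\pi/6$.
\item If $r|\lambda_j|<1$, then $1+\lambda_jw$ contributes at least $-2\arcsin s_j(r)$.
\item If $r|\lambda_j|>1$, then $1+\lambda_jw=\lambda_jw\,(1+1/(\lambda_jw))$ contributes at least $5\pi/6-2\arcsin s_j(r)$.
\item The factor $1/D$ contributes at least $-2k\arcsin(Br)$.
\end{itemize}
The total is at most $\pi$. Since $\frac{5\pi}6(1+n)-\pi\ge\frac{2\pi}3n$ for $n\ge1$, we obtain
\begin{equation}\label{eq:count}
\frac\pi3\,n(r)\le\sum_{j=1}^{k-1}\arcsin s_j(r)+k\arcsin(Br).
\end{equation}
This is also true when $n(r)=0$.

\emph{Step 3: the case $k=2$.}
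If $r_0|\lambda_1|\ge2$, then \eqref{eq:count} at $r=r_0$ gives $\pi/3\le\pi/6+2\arcsin(1/4)$. This is false, because $\sin(\pi/12)>1/4$. Hence $|\lambda_1|<8B$. With \eqref{eq:first} we get $|c_X|\le9B(-\Re c)$.

\emph{Step 4: the case $k\ge3$.}
Integrate \eqref{eq:count} over $(0,r_0)$ against $dr/r$. Use $\arcsin s\le\pi s/2$ and $\int_0^\infty s_j(r)\,dr/r=2$. This gives
\[
\sum_{j=1}^{k-1}\log^+(r_0|\lambda_j|)\le\frac32\Big(2(k-1)+\frac k4\Big)\le\frac{15}4(k-1).
\]
Hence $|c_X|\le(4e^{15/4}B)^{k-1}|c|$. Since $1.04\cdot4e^{15/4}<180$, \eqref{eq:first} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
Put $\pi_x=(1+\sigma_x)/2$ and $\pi_Y=\prod_{x\in Y}\pi_x$. Let $z^Y$ be $z$ with the coordinates in $Y$ set to zero. If $W$ is $B$-regular and $z\in\Sigma_B^V$, then setting these coordinates to zero one at a time shows that
\begin{equation}\label{eq:pin}
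|\langle\pi_Y\rangle_{W,z}|=\Big|\frac{P_W(z^Y)}{P_W(z)}\Big|\le\Big(\frac{1+B}2\Big)^{|Y|}.
\end{equation}
Write $a_x=a_x(B)$, and choose $\delta>0$ with $h_x-a_x-2\delta\in S_B$ for all $x$. For $0\le t\le1$ define
\[
W_t(\sigma)=q(\sigma)\exp\Big(\delta\sum_x\sigma_x+tF(\sigma)+t\sum_x(a_x+\delta)\sigma_x\Big).
\]

\emph{Step 1: the derivative at a maximizer.}
Suppose that $W_t$ is $B$-regular and that $z^*$ maximizes $\Re\langle f\rangle_{W_t,z}$ over $\Sigma_B^V$. By Lemma~\ref{lem:key} and \eqref{eq:size},
\[
\sum_X|F_Xc_X|\le\sum_xa_x(-\Re c_x).
\]
Therefore
\begin{equation}\label{eq:deriv}
\partial_t\Re\langle f\rangle_{W_t,z^*}
=\Re\sum_XF_Xc_X+\sum_x(a_x+\delta)\Re c_x
\le\delta\sum_x\Re c_x\le0 .
\end{equation}
The last inequality is strict if some $c_x$ is nonzero.

\emph{Step 2: every $W_t$ is $B$-regular.}
The weight $W_0$ is $B$-regular by Lemma~\ref{lem:base}. Let $t_*$ be the supremum of those $t\le1$ for which $W_s$ is $B$-regular for all $s\le t$. For $t<t_*$, \eqref{eq:pin} with $Y=V$ gives
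\[
|P_{W_t}(z)|\ge B^{-|V|}|P_{W_t}(0)|\qquad(z\in\Sigma_B^V).
\]
The right side is bounded away from zero, since $P_{W_t}(0)$ is $P_q(0)\ne0$ times an exponential. By continuity, $W_{t_*}$ is $B$-regular.

Suppose that $t_*<1$. By compactness, $P_{W_t}$ has no zero in $\Sigma_B^V$ for $t$ near $t_*$. For such $t$ put
\[
m(t)=\max\big\{\Re\langle e^{i\theta}\sigma_x\rangle_{W_t,z}:\ x\in V,\ \theta\in[0,2\pi],\ z\in\Sigma_B^V\big\}.
\]
If $m(t_*)<B$, then $m(t)<B$ near $t_*$. If $m(t_*)=B$, take any maximizer $(x,\theta,z^*)$ and let $f=e^{i\theta}\sigma_x$. Then $|\langle\sigma_x\rangle|=B>1$, so
\[
c_x=e^{i\theta}(1-\langle\sigma_x\rangle^2)\ne0 .
\]
By \eqref{eq:deriv} and Danskin's rule, $m$ has a negative right derivative at $t_*$. In both cases $W_t$ is $B$-regular for $t$ slightly larger than $t_*$, a contradiction. Hence $t_*=1$.

\emph{Step 3: conclusion.}
By \eqref{eq:deriv} and Danskin's rule, $t\mapsto\max_z\Re\langle f\rangle_{W_t,z}$ is nonincreasing for every $f$. At $t=0$ it is at most the right side of \eqref{eq:compare}, by continuity and because $\delta+\overline{S_B}\subset S_B$.

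At $t=1$, take $z_x=e^{-2(h_x-a_x-2\delta)}\in\Sigma_B$. Then $P_{W_1}(z)$ is a nonzero multiple of $Z_F(\bh)$, and $\langle f\rangle_{W_1,z}=E_{F,\bh}[f]$. This proves $Z_F(\bh)\ne0$, the bound $|E_{F,\bh}[\sigma_x]|\le B$, and \eqref{eq:compare}. Taking $f=-\sigma_x$ and using Lemma~\ref{lem:base} gives $\Re E_{F,\bh}[\sigma_x]\ge0$.

Finally, the indicator of a configuration on $A$ with $j$ plus spins is a product of $j$ factors $\pi_x$ and $|A|-j$ factors $1-\pi_x$. By \eqref{eq:pin}, its expectation has modulus at most $b^j(1+b)^{|A|-j}$, where $b=(1+B)/2$. The sum of these bounds over all configurations is $(1+2b)^{|A|}$. This proves \eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{thm:uq}}\label{app:uq}
We use Theorem~\ref{thm:compare} with $B=4$. Note that $\|F\|+S_4\subset a_x(4)+S_4$ for all $x$.

(a) The function $t\mapsto E_{tF,h}[f]$ is holomorphic on $|t|<1/\rho$ and bounded by $6^{|A|}\|f\|_\infty$. Cauchy's estimate gives $|R_n(f)|\le6^{|A|}\|f\|_\infty\rho^n$. For $f=\sigma_x$ the function has nonnegative real part, so Carath\'eodory's inequality gives $|R_n(\sigma_x)|\le2\rho^nE_{0,h}[\sigma_x]$. Now sum over $n>N$.

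(b) The open disc of radius $r=\frac{\sqrt{15}}4(h-\|F\|)$ about $h$ lies in $\|F\|+S_4$. Let $s_y$ be the sign of $\Cov_{F,h}(\sigma_x,\sigma_y)$, and apply Carath\'eodory's inequality to $\zeta\mapsto E_{F,(h+\zeta s_y)_y}[\sigma_x]$ on $|\zeta|<r$. Its derivative at $0$ is the sum to be bounded, and $8/\sqrt{15}<3$.

(c) We may assume $x\ne y$. Write $P=P_{qe^F}$. The covariance equals $4z_xz_y\,\partial_{z_x}\partial_{z_y}\log P$. If $Y\subset V$ is disconnected in the graph, then $P$ factorizes once the variables outside $Y$ are set to zero. So every monomial in the Taylor series of $\log P$ at $0$ has connected support. As a function of a common activity $z$, the covariance therefore vanishes at $0$ to order at least $\operatorname{dist}(x,y)$.

The set $U=\{e^{-2\zeta}:\zeta\in S_4\}\cup\{0\}$ is open, bounded and star-shaped about $0$. On $e^{-2\|F\|}U$ the covariance is holomorphic and bounded by $6^2+4^2=52$. Let $\psi$ map $U$ conformally onto the unit disc with $\psi(0)=0$. Schwarz's lemma gives the claim with $\vartheta=|\psi(e^{-2(h-\|F\|)})|$. \qed

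\section{Analysis of UQ for Statistical Mechanics}\label{app:stat}
We prove Theorem~\ref{thm:infinite}. Absorb $\beta$ into the parameters. After a spin flip we may assume that $h_0:=h-\|F\|>0$. We use three standard facts.
\begin{itemize}
\item[(F1)] For sufficiently large real $h$, \eqref{eq:ham} has a unique Gibbs measure. This is Dobrushin's criterion \cite[Chapter~8]{Ge}. It applies because $J$ is summable and $\sup_x\sum_{X\ni x}|X||F_X|<\infty$, so the row sums of the influence matrix are $O(e^{-2h})$.
\item[(F2)] For $F=0$ and a nonzero field, the Gibbs measure is unique \cite{LM,R72}.
\item[(F3)] Let $\nu,\mu$ be positive probability measures on finitely many spins. Suppose that $\nu(\sigma_x=1\mid\xi)\ge\mu(\sigma_x=1\mid\xi')$ for all $x$ and all configurations $\xi\ge\xi'$ off $x$. Then $\nu$ stochastically dominates $\mu$ \cite{Ho}.
\end{itemize}

\subsection{Admissible boundary conditions}\label{app:adm}
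An \emph{admissible system} consists of a finite set $V\subset\Z^d$, a configuration $\tau$ outside $V$, and fields $0\le g_x\le\sum_{y\notin V}J(x-y)$ for $x\in V$. Its baseline is the ferromagnet on $V$ with couplings $J$ and fields $g$. Its perturbation is
\[
F^\tau=\sum_{X\cap V\ne\emptyset}F_X\,\tau_{X\setminus V}\,\sigma_{X\cap V}.
\]
Plus boundary conditions are an example. The baseline is a Lee--Yang baseline, and $\|F^\tau\|\le\|F\|$ because $\kappa_k4^{k-1}$ increases with $k$.

Fix a local QoI $f$. Take any sequence of admissible systems whose sets $V_n$ eventually contain every finite set. Let $u_n(\zeta)$ be the expectation of $f$ in the $n$th system at the uniform field $\zeta$. By Theorem~\ref{thm:compare}, the $u_n$ are holomorphic and uniformly bounded on $\|F\|+S_4$.

For real $\zeta$, the local field at a site $x$ differs from that of \eqref{eq:ham} by at most $2\sum_{y\notin V_n}J(x-y)$, which tends to $0$. Every limit point of these systems is therefore a Gibbs measure. By (F1), $u_n(\zeta)$ converges for large real $\zeta$ to a limit that does not depend on the sequence. By Vitali's theorem, the same holds throughout $\|F\|+S_4$.

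Let $\ell(f)$ be the limit at $\zeta=h$. Since the sequence was arbitrary,
\begin{equation}\label{eq:unif}
\sup\big\{|E[f]-\ell(f)|:\ \text{admissible systems with }V\supset\Lambda\big\}\longrightarrow0
\qquad\text{as }\Lambda\uparrow\Z^d .
\end{equation}

\subsection{Uniqueness}
Let $\nu$ be any Gibbs measure of \eqref{eq:ham}. We show that $\nu(f)=\ell(f)$. Sample $\sigma$ from $\nu$. Then open each pair $\{x,y\}$ with $\sigma_x=\sigma_y=-1$ independently with probability $1-e^{-2J(x-y)}$. Let $C_x$ be the open cluster of $x$ if $\sigma_x=-1$, and let $C_x=\emptyset$ otherwise.

\emph{Step 1: the clusters are finite.}
The perturbation changes each local field by at most $\|F\|$. Apply (F3) in finite boxes, comparing with the ferromagnet at field $h_0$ with minus boundary conditions. It follows that $\nu$ dominates the minus state of this ferromagnet. By (F2), that state equals the plus state $\mu$.

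Consider the ferromagnet in a box with plus boundary conditions. The clusters just defined are the minus clusters of the Edwards--Sokal coupling \cite{ES}. Given the bonds of this coupling, a cluster of size $n$ is minus with probability at most $e^{-2h_0n}$. So $|C_x|\ge n$ has probability at most $e^{-2h_0n}$.

The conditional probability of $\{|C_x|\ge n\}$ given $\sigma$ is an increasing limit of local decreasing functions of $\sigma$. The bound therefore passes to $\mu$, and then to $\nu$. In particular all clusters are almost surely finite.

\emph{Step 2: removing the minus boundary.}
Let $\Delta$ be a box, and let $\mathcal V$ be the set of sites of $\Delta$ that are not joined to $\Delta^c$ by an open path. For $V\subset\Delta$, we have $\mathcal V=V$ exactly when
\begin{itemize}
\item[(i)] every site of $\Delta\setminus V$ is joined to $\Delta^c$ by an open path that avoids $V$, and
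\item[(ii)] no open pair joins $V$ to $V^c$.
\end{itemize}
Given $\sigma$, these two events are independent. The probability of (i) does not depend on the spins in $V$, and it vanishes unless $\sigma=-1$ on $\Delta\setminus V$. The probability of (ii) is
\[
\prod_{x\in V}\ \prod_{y\notin V:\ \sigma_y=-1}e^{-J(x-y)(1-\sigma_x)} .
\]
Each factor cancels the dependence on $\sigma_x$ of the Gibbs factor $e^{-J(x-y)\sigma_x}$ of the same pair. Hence, given $\mathcal V=V$ and the spins outside $V$, the spins in $V$ form an admissible system with
\[
g_x=\sum_{y\notin V:\ \sigma_y=+1}J(x-y).
\]
By Step 1, for each finite $\Lambda$ the probability that $\mathcal V\supset\Lambda$ tends to $1$ as $\Delta\uparrow\Z^d$. Now \eqref{eq:unif} gives $\nu(f)=\ell(f)$. This proves (a).

\subsection{Analyticity and the UQ bounds}
Since $J$ is summable, a small complex change of $\beta$, $h$ and $t$ amounts to adding a complex perturbation of small norm to $F$. Use plus boundary conditions in boxes $V$. By Theorem~\ref{thm:compare}, there is a complex polydisc of parameters, independent of $V$, on which the partition functions do not vanish. On it the expectations of $f$ are holomorphic and uniformly bounded. They converge at real parameters by Appendix~\ref{app:adm}. By Vitali's theorem they converge locally uniformly to a holomorphic function.

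By \eqref{eq:local}, the derivative of $|V|^{-1}\log Z$ in the direction of a perturbation $G$ has modulus at most
\[
\sup_x\sum_{X\ni x}6^{|X|}|G_X|\le3\|G\|.
\]
So the finite-volume pressures are also holomorphic and uniformly bounded on the polydisc. In the translation-invariant case they converge at real parameters, and Vitali's theorem applies again. This proves (b).

For (c), apply Theorem~\ref{thm:uq} in the same boxes. By Vitali's theorem on $|t|<1/\rho$, the finite-volume coefficients $R_n(f)$ converge to the Taylor coefficients of the infinite-volume expectation. All the bounds pass to the limit, with Fatou's lemma used for the sum of covariances. \qed

\begin{thebibliography}{99}
\bibitem{As} T. Asano, \emph{Theorems on the partition functions of the Heisenberg ferromagnets}, J. Phys. Soc. Japan, 29 (1970), pp. 350--359.
\bibitem{BK} P. Birmpa and M. A. Katsoulakis, \emph{Uncertainty quantification for Markov random fields}, arXiv:2009.00038, 2020.
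\bibitem{BBCK} M. Biskup, C. Borgs, J. T. Chayes, and R. Koteck\'y, \emph{Partition function zeros at first-order phase transitions: Pirogov--Sinai theory}, J. Stat. Phys., 116 (2004), pp. 97--155.
\bibitem{BCK} M. Biskup, L. Chayes, and S. A. Kivelson, \emph{On the absence of ferromagnetism in typical 2D ferromagnets}, Comm. Math. Phys., 274 (2007), pp. 217--231.
\bibitem{Do} R. L. Dobrushin, \emph{The problem of uniqueness of a Gibbsian random field and the problem of phase transitions}, Funct. Anal. Appl., 2 (1968), pp. 302--312.
\bibitem{ES} R. G. Edwards and A. D. Sokal, \emph{Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm}, Phys. Rev. D, 38 (1988), pp. 2009--2012.
\bibitem{FR} J. Fr\"ohlich and P.-F. Rodriguez, \emph{Some applications of the Lee--Yang theorem}, arXiv:1205.6643, 2012.
\bibitem{Ge} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de Gruyter, 2011.
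\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman, \emph{Concavity of magnetization of an Ising ferromagnet in a positive external field}, J. Math. Phys., 11 (1970), pp. 790--795.
\bibitem{Ho} R. Holley, \emph{Remarks on the FKG inequalities}, Comm. Math. Phys., 36 (1974), pp. 227--231.
\bibitem{Ja} I. S. Jack, \emph{Functions starlike and convex of order $\alpha$}, J. London Math. Soc. (2), 3 (1971), pp. 469--474.
\bibitem{KRW} M. A. Katsoulakis, L. Rey-Bellet, and J. Wang, \emph{Scalable information inequalities for uncertainty quantification}, arXiv:1605.04184, 2016.
\bibitem{LM} J. L. Lebowitz and A. Martin-L\"of, \emph{On the uniqueness of the equilibrium state for Ising spin systems}, Comm. Math. Phys., 25 (1972), pp. 276--282.
\bibitem{LP} J. L. Lebowitz and O. Penrose, \emph{Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems}, Comm. Math. Phys., 11 (1968), pp. 99--124.
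\bibitem{LRS} J. L. Lebowitz, D. Ruelle, and E. R. Speer, \emph{Location of the Lee--Yang zeros and absence of phase transitions in some Ising spin systems}, arXiv:1204.0558, 2012.
\bibitem{LY} T. D. Lee and C. N. Yang, \emph{Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model}, Phys. Rev., 87 (1952), pp. 410--419.
\bibitem{PL} O. Penrose and J. L. Lebowitz, \emph{On the exponential decay of correlation functions}, Comm. Math. Phys., 39 (1974), pp. 165--184.
\bibitem{R71} D. Ruelle, \emph{Extension of the Lee--Yang circle theorem}, Phys. Rev. Lett., 26 (1971), pp. 303--304.
\bibitem{R72} D. Ruelle, \emph{On the use of ``small external fields'' in the problem of symmetry breakdown in statistical mechanics}, Ann. Physics, 69 (1972), pp. 364--374.
\end{thebibliography}

\end{document}
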